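# A Transient Logarithm: Minimax Regret of Model-based Reinforcement Learning in a Finite-Dimensional RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based reinforcement learning (RL) agent has to earn reward while it is still fitting its model. For models in a $d$-dimensional reproducing kernel Hilbert space (RKHS), Wu, Li, Zhang and Yu gave a regret bound of order $HLd\sigma\sqrt{mK}\log K$ for Bayesian optimistic optimization (BOO). Here $K$ is the number of episodes, $H$ the horizon, $m$ the state dimension, $\sigma$ the noise level and $L$ a Lipschitz constant. Under the same model assumptions, we prove that the minimax regret for large $K$ is $\Theta(L\sigma\sqrt{d(d+m)HK})$, with universal constants and no logarithmic factor. We also prove that "large" must mean exponentially large. From polynomial $K$ up to $K=e^{\Omega(d+m)}/H$, the minimax regret is $\Theta(L\sigma\sqrt{d(d+m)HK\log K})$, and a variant of BOO attains it.

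## 1 Introduction

An agent in an unknown environment learns only about the states that it visits, so it must sometimes follow a policy whose value is in doubt. Optimistic algorithms do this by acting on a favorable model that still explains the data. BOO [1] finds such a model by maximizing value plus a weighted log-posterior density.

The main theorem of Wu et al. [1, Theorem B.1] concerns models whose mean next state and reward are linear in $d$ features. With parameter norm $r_w$ and feature norm $r_\phi$, it gives the asymptotic regret
$$O\big(HLd\,r_wr_\phi\,\sigma\sqrt{mK}\,\log K\big).\tag{1}$$
No lower bound accompanies (1). This paper determines the optimal rate. There are three contributions:

- Our main result replaces (1) by $O(L\sigma\sqrt{d(d+m)HK})$ (Theorem 4.1). This removes a factor of order $r_wr_\phi\sqrt{H\min\{d,m\}}\log K$. To our knowledge, it is the first $O(\sqrt K)$ bound for this model class.
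- We prove a matching lower bound. We also show that every algorithm pays a further factor $\sqrt{\log K}$ until $K$ is exponential in $d+m$, although the environment and the initial state never change (Theorem 5.1).
- As a complement, we show that an unconstrained BOO-type objective matches this second lower bound (Theorem 5.2).

## 2 Preliminaries

This section fixes the interaction protocol, the assumptions and the notation.

### 2.1 Episodic Markov Decision Processes

We consider a Markov decision process (MDP) with states in $\mathbb R^m$, horizon $H$ and a fixed initial state $s_1$. At each period $h\in[H]$, the agent is at a state-action pair $x_h=(s_h,a_h)$ and observes $y_h=(s_{h+1},r_h)\in\mathbb R^p$, where $p=m+1$.

The agent knows a family of MDPs indexed by $\mathcal W\subseteq\mathbb R^{p\times d}$, but not the true parameter $W^*\in\mathcal W$. Let $V_h^{\pi,W}$ be the value function of policy $\pi$ in model $W$, with $V_{H+1}^{\pi,W}=0$. We write $V^{\pi,W}=V_1^{\pi,W}(s_1)$, $V^\pi=V^{\pi,W^*}$ and $V^*=\max_\pi V^\pi$. If $\pi_k$ is the policy of episode $k$, then
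$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K(V^*-V^{\pi_k}).$$
As in [1], maxima are taken to be attained. Selections are taken to be measurable.

### 2.2 The Model Class

We use Assumptions 1–3 of [1], with a known feature map $\phi$.

**Assumption 1** (Sub-Gaussian noise). In model $W$, the output at $x$ is $W\phi(x)+\epsilon$. The law of $\epsilon$ is determined by $W\phi(x)$ and satisfies $\log\mathbb Ee^{v^\top\epsilon}\le\sigma^2\|v\|^2/2$ for all $v$.

**Assumption 2** (Finite-dimensional RKHS). We have $\|W\|_F\le r_w$ for all $W\in\mathcal W$, and $\|\phi(x)\|\le r_\phi$ for all $x$.

**Assumption 3** (Lipschitz one-step value). For every $x,h,\pi$ and all $W,W',W''\in\mathcal W$,
$$\Big|\mathbb E_W\big[r+V_{h+1}^{\pi,W''}(s')\mid x\big]-\mathbb E_{W'}\big[r+V_{h+1}^{\pi,W''}(s')\mid x\big]\Big|\le L\|(W-W')\phi(x)\|.$$

Put
$$r_f=r_wr_\phi,\qquad \Lambda=2dmH\Big(1+\frac{r_f}{\sigma}+\frac{r_f}{L\sigma}\Big).$$
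The minimax regret $\mathfrak R_K$ is the supremum, over families satisfying these assumptions, of $\inf_{\text{algorithms}}\sup_{W^*}\mathrm{Regret}(K)$. The letters $c,C,C_0$ denote positive universal constants.

### 2.3 Least Squares and Widths

For a positive definite $d\times d$ matrix $A$, define
$$\|W\|_A=\|WA^{1/2}\|_{\rm op},\qquad |\phi|_A=\|A^{-1/2}\phi\|,\qquad w_A(\pi)=\mathbb E_{\pi,W^*}\sum_{h=1}^H|\phi(x_h)|_A .$$
We call $w_A(\pi)$ the *width* of $\pi$. Our algorithms maintain a pair $(\hat W,A)$. An *update* with features $\phi_h$, outputs $y_h$ and weights $\omega_h$ replaces it by
$$A'=A+\sum_h\omega_h\phi_h\phi_h^\top,\qquad \hat W'=\Big(\hat WA+\sum_h\omega_hy_h\phi_h^\top\Big)A'^{-1}.\tag{2}$$

## 3 Related Work

Biasing a model estimate toward high value goes back to Kumar and Becker [2]. Besides BOO, recent forms of this idea include Maximize to Explore [3], value-biased likelihood estimation [4] and optimistic world models [5].

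Another line of work studies linear or kernel models of the mean next state. Osband and Van Roy [6] introduced a Lipschitz condition on future values, which was also used in [7]. For Gaussian noise and costs in $[0,1]$, Kakade et al. [8] obtained regret $\sqrt{d(d+m+H)H^3K}$ up to logarithms, and left sharp lower bounds open. Under Assumptions 1–3, the standard optimistic argument with their spectral-norm confidence ball gives the order
$$L\sigma\sqrt{d\log K\,(d\log K+m)\,HK}.$$
This is the strongest benchmark we know for the present class, and the combination $d(d+m)$ is due to them. Theorem 4.1 removes both logarithms, and Theorem 5.1 shows that every remaining factor is needed. Later results give horizon-free bounds for likelihood-based model classes [9] and Bayesian bounds for Gaussian process dynamics [10]. They use different assumptions and retain logarithmic factors.

Logarithm-free minimax bounds have recently been proved for tabular RL [11] and for linear bandits with a fixed action set [12]. The latter uses phased elimination with optimal designs, and ties each confidence level to the cost of failure, in the spirit of MOSS [13]. We use the same calibration. Optimal designs are unavailable here, because the features visited by a policy are unknown. For bandits with changing action sets, Li, Wang and Zhou [14] used geometrically growing features to force a factor $\sqrt{\log K}$; see [15] for a nearly matching upper bound. We borrow the geometric scales. The new difficulty is to hide the large features inside one fixed MDP.

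We also use self-normalized concentration and determinant doubling [16], uncertainty weights of the form in [17], and variable forgetting, a classical device in adaptive control [18].

## 4 Localized Optimistic Elimination

In this section, we describe an algorithm that first reduces the problem to a finite list of policies and then eliminates policies from the list.

### 4.1 Reducing Widths by Sweeping

The width of a policy controls the error in its estimated value (Lemma A.1). The agent cannot compute the width, but each episode gives an unbiased sample of it. Algorithm 1 plays a policy for as long as these samples pay a fee of $\varepsilon$ per episode. Set
$$R=K^{1/(16pd)},\qquad B=R^2.$$

**Algorithm 1** Sweep$(\Pi,\varepsilon,\tau)$

1. Set $A^0\leftarrow A$.
2. For each $\pi\in\Pi$, set $\text{credit}\leftarrow B$ and repeat the following while $\text{credit}\ge0$:
   - Execute $\pi$ for one episode and let $X=\sum_h|\phi_h|_A$.
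   - Set $\text{credit}\leftarrow\text{credit}+X-\varepsilon$.
   - Update $(\hat W,A)$ with weights $\omega_h=\min\{1,\tau/|\phi_h|_{A^0}\}$.

### 4.2 Localization and Elimination

An optimistic agent can keep discovering policies with slightly larger features, and each discovery is expensive. To prevent this, we divide the confidence ball into small cells and try the most optimistic policy of every competitive cell. Either one of them reveals informative features at little cost, or the list already contains an almost optimal policy.

The parameters are
$$\Gamma=d\log(1+K),\qquad \bar\beta=r_f\sqrt H+2\sigma\sqrt{\Gamma+4p+2\log K},\qquad \bar\varepsilon=R/\sqrt K,$$
$$\varepsilon_j=2^j\sqrt{dH/K},\qquad \beta_j=16\sigma\sqrt{d+p+j},\qquad J=\min\{j\ge1:\varepsilon_j\ge\bar\varepsilon\bar\beta/\sigma\}.$$

**Algorithm 2** Localized optimistic elimination (halted after $K$ episodes)

*Localization.* Start from $\hat W=0$ and $A=Hr_\phi^2I$.

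1. Cover $\mathcal B=\{W\in\mathcal W:\|W-\hat W\|_A\le\bar\beta\}$ by at most $(5R^2)^{pd}$ nonempty subsets, called cells, of $\|\cdot\|_A$-diameter at most $\bar\beta/R^2$. If $\mathcal B$ is empty, play arbitrarily from now on.
2. For each cell $i$, let $(\pi_i,W_i)$ maximize $V^{\pi,W}$ over all $\pi$ and all $W$ in the cell. Call the maximum $v_i$.
3. Set $\Pi=\{\pi_i:v_i\ge\max_{i'}v_{i'}-6L\bar\beta\bar\varepsilon\}$.
4. Run Sweep$(\Pi,\bar\varepsilon,\infty)$. If $\det A\ge2\det A^0$ after any episode, interrupt it and return to step 1.

*Elimination.* Set $A\leftarrow(\sigma/\bar\beta)^2A$.

5. For $j=J-1,\dots,0$:
   - Set $A\leftarrow A/4$ and run Sweep$(\Pi,\varepsilon_j,\varepsilon_j/H)$.
   - If some $\tilde W\in\mathcal W$ has $\|\tilde W-\hat W\|_A\le\beta_j$, pick one. Delete every $\pi$ with $V^{\pi,\tilde W}<\max_{\pi'\in\Pi}V^{\pi',\tilde W}-8L\beta_j\varepsilon_j$.
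6. Play any surviving policy.

The cover in step 1 exists by the volume bound for a ball in a $pd$-dimensional normed space.

### 4.3 Regret

**Theorem 4.1** (Logarithm-free regret). *Under Assumptions 1–3, if $K\ge\Lambda^{C_0dm}$, then Algorithm 2 satisfies*
$$\mathrm{Regret}(K)\le CL\sigma\sqrt{d(d+m)HK}.$$

The proof is in Appendix B. Localization contributes a lower-order term. Each elimination phase begins with widths within a constant factor of its target. Together with the weights, this limits the growth of $\log\det A$ during the phase to $O(d)$. Neither the confidence radius nor the sum of widths then contains $\log K$.

## 5 Optimality

In this section, we show that both the rate and an exponential threshold on $K$ are necessary.

### 5.1 Lower Bounds

Let $D=\max\{d,m\}-1$. The lower bounds assume
$$d,m\ge2,\qquad D\ge256,\qquad H\ge5,\qquad r_f\ge4\sigma\max\{1,L\}.\tag{3}$$

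**Theorem 5.1** (Minimax lower bounds). *Assume (3) and $K\ge D^{10}$. Then:*

1. $\mathfrak R_K\ge cL\sigma\sqrt{d(d+m)HK}$.
2. *If also $HK\le e^{D/16}$, then* $\mathfrak R_K\ge cL\sigma\sqrt{d(d+m)HK\log K}$.

The proof is in Appendix C. The second instance consists of combination locks with $\Theta(\log K)$ digits. A correct digit unlocks the larger features needed to measure the next one. Each digit has exponentially many possible values, so it has to be estimated rather than guessed.

### 5.2 BOO Before the Threshold

Under a Gaussian surrogate likelihood, $(\hat W,A)$ describes a posterior in which $u^\top W\sim N(u^\top\hat W,\sigma^2A^{-1})$ for each unit vector $u$. Up to an additive constant, the smallest of these marginal log-densities is $-\|W-\hat W\|_A^2/(2\sigma^2)$. We put this quantity into the BOO objective and occasionally temper the posterior. Let
$$\gamma_k=\log\Big(e+\frac{r_f^2Hk}{\sigma^2d(d+p)}\Big),\qquad \nu_k=d+p+\log\gamma_k,\qquad \lambda_k=\frac{L}{12\sigma}\sqrt{\frac{dH\gamma_k}{\nu_kk}}.$$

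**Algorithm 3** Tempered BOO

1. Start from $\hat W=0$ and $A=A^0=\sigma^2(d+p)r_w^{-2}I$.
2. For $k=1,2,\dots$:
   - Choose $(\pi_k,W_k)\in\arg\max_{\pi,\,W\in\mathcal W}\big(V^{\pi,W}-\lambda_k\|W-\hat W\|_A^2\big)$.
   - Execute $\pi_k$ and update with unit weights.
   - If $G=\log(\det A/\det A^0)\ge4d$, set $A\leftarrow e^{-G/(2d)}A$ and then $A^0\leftarrow A$.

**Theorem 5.2** (Tempered BOO regret). *Under Assumptions 1–3, Algorithm 3 satisfies, for every $K$,*
$$\mathrm{Regret}(K)\le51L\sigma\sqrt{d\,\nu_K\gamma_KHK}+4Lr_fHd\gamma_K.$$

The proof is in Appendix D.

**Corollary 5.3** (Two regimes). *Under (3), up to universal constants,*
$$\mathfrak R_K\asymp\begin{cases}L\sigma\sqrt{d(d+m)HK\log K}&\text{if }\Lambda^{10}\le K\le e^{D/16}/H,\\[2pt] L\sigma\sqrt{d(d+m)HK}&\text{if }K\ge\Lambda^{C_0dm}.\end{cases}$$

*Proof.* We may take $C_0\ge10$, so Theorem 5.1 gives both lower bounds. In the first range, $\gamma_K=O(\log K)$, $\nu_K=O(d+m)$ and $(r_f/\sigma)\sqrt{H\log K}=O(\sqrt K)$. Theorem 5.2 therefore gives the upper bound. In the second range, apply Theorem 4.1. ∎

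## 6 Conclusion

For the model class of BOO, the asymptotic minimax regret is $\Theta(L\sigma\sqrt{d(d+m)HK})$. A factor $\sqrt{\log K}$ is unavoidable for exponentially many episodes and then disappears.

Three limitations remain. We do not locate the transition between the two ranges of Corollary 5.3. Algorithm 2 is more elaborate than BOO, and we claim no computational efficiency for either of our algorithms. Finally, the lower bounds use the freedom in Assumption 1 to let the noise law depend on the mean. They do not apply to the subclass with fixed Gaussian noise.

# Appendix

## A Value Error and Estimation Error

The two lemmas of this section are standard; compare [1, 6, 8].

**Lemma A.1** (Value error). *For every $\pi$ and every $W\in\mathcal W$,*
$$|V^{\pi,W}-V^\pi|\le L\,\mathbb E_{\pi,W^*}\sum_h\|(W-W^*)\phi(x_h)\|\le L\|W-W^*\|_A\,w_A(\pi).$$

*Proof.* Telescoping the Bellman equations of $W$ along a true trajectory gives
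$$V^{\pi,W}-V^\pi=\mathbb E_{\pi,W^*}\sum_h(\mathbb E_W-\mathbb E_{W^*})\big[r+V_{h+1}^{\pi,W}(s')\mid x_h\big].$$
Apply Assumption 3 and the inequality $\|(W-W^*)\phi\|\le\|W-W^*\|_A|\phi|_A$. ∎

**Lemma A.2** (Estimation error). *Start from $(\hat W^0,A^0)$ at a stopping time and apply updates (2). Suppose each weight lies in $[0,1]$ and is determined before its output is drawn. For each $\xi\ge0$, with conditional probability at least $1-e^{-\xi}$, all the resulting pairs satisfy*
$$\|\hat W-W^*\|_A\le\|\hat W^0-W^*\|_{A^0}+2\sigma\sqrt{G+4p+2\xi},\qquad G=\log\frac{\det A}{\det A^0}.$$

*Proof.* We have $(\hat W-W^*)A=(\hat W^0-W^*)A^0+S$, where $S=\sum\omega\epsilon\phi^\top$. Since $A\succeq A^0$, it suffices to bound $\|SA^{-1/2}\|_{\rm op}$.

Theorem 1 of [16] states the following. Suppose the vectors $z_t$ are predictable, the scalars $\eta_t$ are conditionally $\sigma$-sub-Gaussian, and $A=A^0+\sum z_tz_t^\top$. Then, with probability at least $1-\delta$, we have $|\sum\eta_tz_t|_A^2\le\sigma^2(G+2\log(1/\delta))$ at all times.

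Apply this with $z=\sqrt\omega\,\phi$, $\eta=\sqrt\omega\,u^\top\epsilon$ and $\delta=5^{-p}e^{-\xi}$. Let $u$ range over a $1/2$-net of the unit sphere with at most $5^p$ points. The operator norm is at most twice the maximum over the net, and $2\log5\le4$. ∎

We also use an elementary fact. If one update raises $\log\det A$ by $g$, then $\det(I+N)\ge1+\operatorname{tr}N$ for $N\succeq0$ gives
$$t:=\sum_h\omega_h|\phi_h|_A^2\le e^g-1.\qquad\text{Hence }t\le2g\text{ whenever }t\le1\text{ or }g\le1.\tag{4}$$

## B Bounding the Regret of Algorithm 2

In this appendix, $\tilde O(x)$ denotes a quantity at most $(\Lambda\log K)^Cx$, where $C$ is universal and does not depend on $C_0$.

Write $\log K=t\,dm\log\Lambda$ with $t\ge C_0$. Then $R\ge\Lambda^{t/32}$ and $\Lambda\log K\le t\Lambda^3$. For large enough $C_0$, therefore, $R$ exceeds each of the finitely many $\tilde O(1)$ factors below. Since $pd\ge2$, we also have $R\le K^{1/32}$. Consequently,
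$$\bar\beta=\tilde O(\sigma),\qquad 2^J=\tilde O(R),\qquad \varepsilon_J=\tilde O(R/\sqrt K)\le1,\qquad |\Pi|\le R^{3pd}=K^{3/16}.$$

For an episode $k$ of a sweep, let $X_k$ be as in Algorithm 1, and let $Y_k=\sum_h|\phi_{kh}|_{A^0}$. The algorithm always has $A\succeq4^{-J}(\sigma/\bar\beta)^2Hr_\phi^2I$. Thus
$$0\le X_k\le Y_k\le M:=2^J\sqrt H\,\bar\beta/\sigma=\tilde O(R).$$

During localization, $\log\det A$ grows by at most $\Gamma$. The total number of sweeps is therefore at most $1+\Gamma/\log2+J=\tilde O(1)$.

### B.1 Properties of a Sweep

**Lemma B.1** (Sweep guarantees). *After any $n$ episodes of a sweep with fee $\varepsilon$,*
$$\sum_kX_k\ge n\varepsilon-2K^{1/4}.\tag{5}$$
*Moreover, with conditional probability at least $1-K^{-2}$, both of the following hold:*

*(a) If the sweep finishes, its final matrix satisfies $w_A(\pi)\le2\varepsilon$ for all $\pi\in\Pi$.*

*(b) At all times in the sweep, $\sum_kY_k\le2\sum_kw_{A^0}(\pi_k)+B$.*

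*Proof.* No credit falls below $-\varepsilon$. Hence $\sum_k(X_k-\varepsilon)\ge-|\Pi|(B+\varepsilon)\ge-2K^{1/4}$, which is (5).

For (a), fix $\pi$. While it is played, $X_k$ has conditional mean $w_A(\pi)$. We have $e^{-x}\le1-x/2$ on $[0,1]$. So the process $\exp(-\sum(X_k-\varepsilon)/M)$, summed over the episodes of $\pi$ and stopped once $w_A(\pi)\le2\varepsilon$, is a supermartingale.

Widths do not increase during a sweep. If the final width of $\pi$ exceeds $2\varepsilon$, this supermartingale must have exceeded $e^{B/M}$ when the credit ran out. By Ville's inequality, that has probability at most $e^{-B/M}$.

For (b), the inequality $e^x\le1+2x$ on $[0,1]$ shows that $\exp(\sum(Y_k-2w_{A^0}(\pi_k))/M)$ is a supermartingale. Apply Ville's inequality again.

The total failure probability is at most $(|\Pi|+1)e^{-B/M}$. This is at most $K^{-2}$ because $B/M\ge3\log K$. ∎

By Lemma A.2, the bound $\|\hat W-W^*\|_A\le\bar\beta$ holds throughout localization with probability at least $1-1/K$. Call a run *exceptional* if this bound fails, or if (a) or (b) fails in some sweep. Exceptional runs have probability at most $2/K$. Mean rewards are bounded in absolute value by $r_f$, so these runs contribute at most $4r_fH\le L\sigma\sqrt K$ to the regret.

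### B.2 Localization Regret

**Lemma B.2** (Localization). *On nonexceptional runs, localization contributes at most $L\sigma\sqrt K$ to the regret. Its final list and matrix satisfy*
$$w_A(\pi)\le2\bar\varepsilon\quad\text{and}\quad V^*-V^\pi\le12L\bar\beta\bar\varepsilon\qquad\text{for all }\pi\in\Pi.$$
*A best policy $\pi^\circ$ of that list satisfies $V^*-V^{\pi^\circ}\le L\sigma/\sqrt K$.*

*Proof.* Suppose localization uses $n$ episodes. Since $A\succeq Hr_\phi^2I$, each update has $t\le1$ in (4). Combining (4), Cauchy–Schwarz and (5) gives, on every run,
$$n\bar\varepsilon-\tilde O(K^{1/4})\le\sum_kX_k\le\sqrt{2nH\Gamma}.$$
It follows that $n\bar\varepsilon$ and $\sum_kX_k$ are both $\tilde O(\sqrt K/R)$. In particular, $n<K$.

Consider a sweep that starts with $W^*\in\mathcal B$. This event is determined before the sweep begins, and it implies $\max_iv_i\ge V^*$. Before each episode of the sweep we have $A\succeq A^0$ and $\det A<2\det A^0$, so $A\preceq2A^0$. Also $\|W_i-W^*\|_{A^0}\le2\bar\beta$. For every retained cell $i$, Lemma A.1 gives
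$$v_i-V^{\pi_i}\le2L\bar\beta\,w_{A^0}(\pi_i)\le3L\bar\beta\,w_A(\pi_i),\tag{6}$$
and hence
$$V^*-V^{\pi_i}\le6L\bar\beta\bar\varepsilon+3L\bar\beta\,w_A(\pi_i).\tag{7}$$
The width of the executed policy is the conditional mean of $X_k$. Summing (7) over episodes, the contribution to the regret is at most
$$L\bar\beta\,\mathbb E\Big[6n\bar\varepsilon+3\sum_kX_k\Big]=\tilde O(L\sigma\sqrt K/R)\le L\sigma\sqrt K.$$

The last sweep finishes without doubling the determinant, so (6) and (7) also hold for its final matrix. Lemma B.1(a) gives $w_A(\pi)\le2\bar\varepsilon$ on the list. Inequality (7) then gives the bound $12L\bar\beta\bar\varepsilon$.

Applying (6) to a cell with the largest $v_i$ shows that $\max_iv_i\le V^*+6L\bar\beta\bar\varepsilon$. A cell $i^*$ containing $W^*$ has $v_{i^*}\ge V^*$, so this cell was retained. Using its diameter in Lemma A.1, we obtain
$$V^*-V^{\pi_{i^*}}\le v_{i^*}-V^{\pi_{i^*}}\le L\frac{\bar\beta}{R^2}\cdot2\sqrt2\,\bar\varepsilon=\tilde O\Big(\frac{L\sigma}{R\sqrt K}\Big)\le\frac{L\sigma}{\sqrt K}.\qquad∎$$

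### B.3 Elimination Regret

Let $\mathcal I_j$ be the following statement:
$$\|\hat W-W^*\|_A\le\beta_j,\qquad \pi^\circ\in\Pi,\qquad w_A(\pi)\le2\varepsilon_j\ \text{ and }\ V^{\pi^\circ}-V^\pi\le16L\beta_j\varepsilon_j\ \text{ for all }\pi\in\Pi.$$
By Lemma B.2 and the definition of $J$, the statement $\mathcal I_J$ holds on nonexceptional runs after the rescaling by $(\sigma/\bar\beta)^2$. For the analysis, we let the phases continue past episode $K$ if necessary.

**Lemma B.3** (One phase). *Suppose $\mathcal I_{j+1}$ holds before phase $j$. Suppose also that the sweep of this phase satisfies Lemma B.1(a), Lemma B.1(b), and Lemma A.2 with $\xi=j+1$. Then the phase has at most $1500\,dH/\varepsilon_j^2$ episodes, and $\mathcal I_j$ holds after it.*

*Proof.* Write $\varepsilon=\varepsilon_j$, $\tau=\varepsilon/H$ and $n_1=dH/\varepsilon^2$. Since $\varepsilon=\tilde O(R/\sqrt K)$, we have $n_1\varepsilon\ge4K^{1/4}\ge B$. After $A$ is divided by four, every policy in the list has $w_{A^0}(\pi)\le8\varepsilon$.

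*Length of the phase.* Suppose $n\ge n_1$ episodes have been played. By (5) and (b),
$$\sum_kX_k\ge n\varepsilon/2,\qquad\sum_kY_k\le17n\varepsilon.$$
The weights satisfy $\omega|\phi|_{A^0}^2\le\tau|\phi|_{A^0}$ and $1/\omega\le1+|\phi|_{A^0}/\tau$. With the determinant–trace inequality, these give
$$G\le d\log\Big(1+\frac\tau d\sum_kY_k\Big)\le d\log\Big(1+\frac{17n}{n_1}\Big),\qquad\sum_{k,h}\frac1{\omega_{kh}}\le18nH.$$
Each update has $t\le\tau M=\tilde O(R^2/\sqrt K)\le1$ in (4). By Cauchy–Schwarz,
$$\frac{n^2\varepsilon^2}4\le\Big(\sum_kX_k\Big)^2\le18nH\cdot2G.$$
Thus $z=n/n_1$ satisfies $z\le144\log(1+17z)$, which forces $z<1500$. At the end of the phase, (b) gives $\sum_kY_k\le25500\,n_1\varepsilon$. Hence $G\le d\log25501\le11d$.

*Estimation.* Since $d+p\ge3$, we have $\beta_{j+1}\le\sqrt{4/3}\,\beta_j$. Lemma A.2 yields
$$\|\hat W-W^*\|_A\le\frac{\beta_{j+1}}2+2\sigma\sqrt{11d+4p+2j+2}\le\Big(\frac1{\sqrt3}+\frac{\sqrt{11}}8\Big)\beta_j\le\beta_j.$$

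*Elimination.* The last bound shows that $\tilde W$ exists and that $\|\tilde W-W^*\|_A\le2\beta_j$. By (a), all widths are at most $2\varepsilon_j$. Lemma A.1 then shows that every estimated value is within $4L\beta_j\varepsilon_j$ of the true value. Hence $\pi^\circ$ survives, and every survivor is within $16L\beta_j\varepsilon_j$ of it. ∎

### B.4 Proof of Theorem 4.1

Exceptional runs, localization, and the gap between $V^*$ and $V^{\pi^\circ}$ together contribute at most $3L\sigma\sqrt K$. It remains to bound the loss relative to $\pi^\circ$.

The event of Lemma A.2 fails in phase $j$ with probability at most $e^{-j-1}$. If phase $j$ is the first to fail, every episode from its start onward uses a policy covered by $\mathcal I_{j+1}$. Lemma B.3 therefore bounds the remaining loss by
$$\sum_{j=0}^{J-1}16L\beta_{j+1}\varepsilon_{j+1}\Big(\frac{1500\,dH}{\varepsilon_j^2}+Ke^{-j-1}\Big)+16L\beta_0\varepsilon_0K.$$
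This is at most
$$CL\sigma\sqrt{dHK}\sum_{j\ge0}\sqrt{d+p+j+1}\,\big(2^{-j}+(2/e)^j\big)=O\big(L\sigma\sqrt{d(d+m)HK}\big).\qquad∎$$

## C Lower Bound Analysis

### C.1 An Information Bound

By the Varshamov–Gilbert lemma [19, Lemma 4.7], there is a code $\mathcal C\subset\{\pm D^{-1/2}\}^D$ with at least $e^{D/8}$ words and pairwise Hamming distance at least $D/4$. Its words are unit vectors, and distinct words have inner product at most $1/2$.

The next lemma bounds information by prediction loss, as in [20], using the gradient predictor of [21].

**Lemma C.1** (List decoding). *Let $\zeta$ be uniform on $\mathcal C$. In a finite sequential experiment, suppose the only observations whose conditional law depends on $\zeta$ are $z_t\sim N(F_t\zeta,\sigma^2I)$. Suppose the matrices $F_t$ are predictable and surely satisfy*
$$\|F_t\|_{\rm op}\le\sigma,\qquad\sum_t\|F_t\|_F^2\le(\sigma D/256)^2.$$
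*Then any list of at most $e^{D/16}$ words computed from the data contains $\zeta$ with probability at most $1/8$.*

*Proof.* Put $\eta=256/(\sigma^2D)$, $b_1=0$ and $b_{t+1}=b_t+\eta F_t^\top(z_t-F_tb_t)$. Since $\eta\|F_t\|_{\rm op}^2\le1$,
$$\mathbb E\|b_{t+1}-\zeta\|^2\le\mathbb E\big[\|b_t-\zeta\|^2-\eta\|F_t(b_t-\zeta)\|^2+\eta^2\sigma^2\|F_t\|_F^2\big].$$
Summing over $t$ gives $\mathbb E\sum_t\|F_t(b_t-\zeta)\|^2\le\sigma^2D/128$.

Let $P$ be the joint law of $\zeta$ and the data. Let $Q$ be the law obtained by drawing each $z_t$ from $N(F_tb_t,\sigma^2I)$ instead. The chain rule gives $\mathrm{KL}(P\|Q)\le D/256$. Under $Q$ the data are independent of $\zeta$, so the list contains $\zeta$ with probability at most $e^{-D/16}$. By data processing, the probability under $P$ is at most
$$\frac{D/256+\log2}{D/16}\le\frac18.\qquad∎$$

### C.2 Common Construction

Let $(q,\kappa)=(d-1,m-1)$ if $m\ge d$, and $(q,\kappa)=(1,1)$ otherwise. In both cases, $q\le D$ and $qD^2/\kappa=(d-1)D$. For an integer $\ell\ge1$ with $9^\ell\le K^{1/8}$, set
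$$N=K\lceil H/5\rceil,\qquad n_0=\frac{16N}{q\ell},\qquad \delta=\frac\sigma{1024}\sqrt{\frac{(d-1)D\ell}N},\qquad\rho=\frac{r_w}{\sqrt q}.$$
These choices give
$$\delta\le\sigma,\qquad\kappa\delta^2n_0=(\sigma D/256)^2,\qquad\delta N\ge c\sigma\sqrt{d(d+m)HK\ell}.\tag{8}$$

**Parameters.** There are $q$ locks. Lock $i$ has an unknown combination $\zeta^i\in\mathcal C^\ell$, and the actions are guesses $a\in\mathcal C^\ell$. Define
$$\theta(a)=\rho\sum_{j=1}^\ell9^{-j}a_j,\qquad\theta_i=\theta(\zeta^i).$$
Then $0<\|\theta(a)\|\le\rho/8$. If $a$ first differs from $\zeta^i$ at digit $j$, then
$$\frac{9^j}\rho\langle a_j,\theta(a)-\theta_i\rangle\ge\frac12-2\sum_{t\ge1}9^{-t}=\frac14.\tag{9}$$

If $m\ge d$, let $\Theta\in\mathbb R^{(m-1)\times(d-1)}$ have columns $\theta_1,\dots,\theta_q$. Otherwise, let it have first row $\theta_1^\top$ and all other rows zero. The model parameter is
$$W=\begin{pmatrix}\Theta&0\\0&0\\0&r_w/2\end{pmatrix},\qquad\text{so that }\|W\|_F\le r_w.$$

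**States.** Write $\phi=(\psi,\phi_d)$ with $\psi\in\mathbb R^{d-1}$. The first $m-1$ coordinates of the next state are drawn from $N(\Theta\psi,\sigma^2I)$.

The last state coordinate carries a label from a finite set. Each label is assigned its own magnitude in $(0,\sigma]$, which is multiplied by an independent fair sign. Unassigned magnitudes are read as the label *start*, which is also the label of $s_1$.

The reward is exactly $r_w\phi_d/2$. Averaging over the sign first shows that the output has mean $W\phi$ and $\sigma$-sub-Gaussian noise, whatever rule generates the label.

**Features.** Features depend only on the label. A label *measures* $v\in\mathbb R^D$ on lock $i$ if its feature is $(\|v\|e_i,0)$ when $m\ge d$, or $(v,0)$ when $m<d$. The informative observation is then $F\theta_i$ plus Gaussian noise, with $F=\|v\|I$ or $F=v^\top$ respectively. In both cases,
$$\|F\|_{\rm op}=\|v\|,\qquad\|F\|_F^2=\kappa\|v\|^2,\qquad|\langle v,\theta_i-\theta_i'\rangle|\le\|(W-W')\phi\|.\tag{10}$$

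The label *pay* has feature $(0,2\mu/r_w)$ and yields a prize $\mu\le L\sigma$. By (3), this feature has norm at most $r_\phi/2$. All other labels have feature zero.

We have $D^{5/2}\le K^{1/4}$ and $\sqrt\ell\le9^\ell\le K^{1/8}$. Every vector measured below therefore has norm at most
$$\frac{2\pi\delta D9^\ell}\rho\le\frac{2\pi\sigma}{1024\,r_w}D^{5/2}9^\ell\sqrt{\ell/K}\le\frac{r_\phi}2.$$

**Rounds.** Play proceeds in rounds of five periods. From *start*, the label moves to *ask*$(i)$ with $i$ uniform in $[q]$. Actions matter only at *ask*. The fifth label is *pay* or *idle*, and it is followed by *start*. Hence the value of any state other than an *ask* state depends on that state only through its label.

We let the agent finish any round cut short by the horizon, without reward, which only gives it more information. There are then $N$ rounds, and at least $N/2$ of them are complete.

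We draw all digits independently and uniformly. Let $i_t$ be the lock of round $t$, and let $N_i$ be the number of rounds on lock $i$. Then
$$\mathbb EN_{i_t}\le1+N/q\le2N/q.\tag{11}$$

For now, the output law may depend on $(x,W)$ rather than on the mean alone. Section C.5 removes this discrepancy with Assumption 1.

### C.3 Proof of Theorem 5.1, Part 1

Take $\ell=1$ and $\mu=L\sigma$. Guessing $a$ at *ask*$(i)$ leads to *probe*$(i,a)$, which measures $9\delta a/\rho$ on lock $i$.

Let $z$ be the inner product of the resulting Gaussian block with $a$ if $m\ge d$, and with $e_1$ otherwise. Then $z\sim N(\delta\langle a,\zeta^i\rangle,\sigma^2)$. The next two labels are (*won*, *pay*) if $z>0$, and (*lost*, *idle*) otherwise.

Only at *probe* does the one-step value depend on the model. The normal distribution function $\Phi$ is $1/\sqrt{2\pi}$-Lipschitz, and the values of *won* and *lost* differ by at most $L\sigma$. Assumption 3 follows.

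A wrong guess in a complete round loses at least
$$L\sigma\big(\Phi(\delta/\sigma)-\Phi(\delta/(2\sigma))\big)\ge L\delta/9.$$

Fix a round $t$. Condition on the sequence of locks and on the combinations of all locks other than $i_t$. If $N_{i_t}\le n_0$, then (8), (10) and Lemma C.1 show that the guess in round $t$ is right with probability at most $1/8$. By (11), $\Pr(N_{i_t}>n_0)\le1/8$.

Each guess is therefore wrong with probability at least $1/2$. The regret, averaged over the combinations, is at least $L\delta N/36$. Now apply (8). ∎

### C.4 Proof of Theorem 5.1, Part 2

Take $\ell=\lfloor\frac18\log_9K\rfloor$, $\mu=L\delta/8$ and $s=\rho9^{-\ell}/\sqrt D$. The labels move as follows.

- Guessing $a$ at *ask*$(i)$ leads to *probe*$(i,a,j)$. Here $j$ is the first wrong digit of $a$, and $j=\ell$ if $a$ is right.
- The label *probe*$(i,a,j)$ measures $v=\delta9^ja_j/\rho$ on lock $i$. It passes with probability $1-4\langle v,\theta(a)-\theta_i\rangle/\delta$, clipped to $[0,1]$. A pass leads to *check*$(i,a,u)$, with $u$ uniform on the grid $9^{-\ell}\{0,\dots,9^\ell-1\}^D$. A failure leads to *miss*.
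- The label *check*$(i,a,u)$ measures $v=2\pi\delta u/s$ on lock $i$. It leads to *pay* with probability $\frac12+\frac12\cos(\langle v,\theta(a)-\theta_i\rangle/\delta)$, and to *idle* otherwise.
- The label *miss* leads to *pay* or *idle* with equal probability.

**Verification of Assumption 3.** The vector $n=(\theta(a)-\theta_i)/s$ has integer entries of absolute value less than $9^\ell$. By (9), it vanishes only when $a=\zeta^i$. Orthogonality of characters gives
$$\mathbb E_u\cos(2\pi\langle u,n\rangle)=\mathbb 1\{a=\zeta^i\}.$$
Thus, in every model and for every $j$, the probability of reaching *pay* from *probe*$(i,a,j)$ is $1$ if $a$ is that model's combination, and $1/2$ otherwise.

It follows that no value function $V_h^{\pi,W''}$ depends on the index $j$ of a probe. This remains true when the horizon ends before the payment. So the left side of Assumption 3 is zero at *ask*.

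At *probe* and *check*, the values of the possible next states lie in an interval of length $\mu$. Under two models, the laws of the next label differ in total variation by at most $4|\langle v,\theta_i-\theta_i'\rangle|/\delta$. By (10), the left side of Assumption 3 is at most
$$\tfrac L2|\langle v,\theta_i-\theta_i'\rangle|\le\tfrac L2\|(W-W')\phi\|.\tag{12}$$
At all other labels it is zero.

**The cost of one digit.** Condition on the sequence of locks and fix a lock $i$. Among the rounds on this lock, let $j_t$ be the index reported in round $t$. Let $T_j$ be the first such round whose guess has its first $j$ digits right, with $T_j=\infty$ if there is none. Summing over rounds on lock $i$ only, define
$$S_j=\sum_{t<T_j}81^{\,j_t-j},\qquad E_j=\{T_j<\infty,\ S_j\le n_0\}.$$

We claim that $\Pr(E_j)\le1/8$. Condition further on every digit except $\zeta=\zeta^i_j$. Consider a modified experiment with three changes:

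- Lock $i$ reports, and probes at, the smaller of $j$ and its usual index.
- The probes of lock $i$ always fail.
- The experiment stops just before any probe of lock $i$ that would make the running sum of $81^{\,j_t-j}$ exceed $n_0$.

The modified index depends only on the guess and the first $j-1$ digits. So $\zeta$ enters only through Gaussian observations. After the known digits are subtracted, (10) shows that these have matrices with
$$\|F_t\|_{\rm op}=\delta9^{\,j_t-j}\le\sigma,\qquad\sum_t\|F_t\|_F^2\le\kappa\delta^2n_0=(\sigma D/256)^2.$$
The $j$-th digits of all guesses form a list of size at most $N\le HK\le e^{D/16}$. By Lemma C.1, this list contains $\zeta$ with probability at most $1/8$.

In the real experiment, every round on lock $i$ before $T_j$ has $j_t\le j$, and its probe fails by (9). The two experiments can therefore be coupled to agree up to and including the guess in round $T_j$, unless the modified one stops first. On $E_j$ it does not stop first. This proves the claim.

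**The cost of all digits.** A round contributes to $S_j$ only if $j\ge j_t$. Summing the geometric series gives $\sum_jS_j\le2N_i$.

Let $O_i$ be the event that lock $i$ is ever guessed exactly. On $O_i$ every $T_j$ is finite, so
$$\ell\,\mathbb 1\{O_i\}\le\sum_j\mathbb 1\{E_j\}+\frac1{n_0}\sum_jS_j.$$
Given the sequence of locks, this yields $\Pr(O_i)\le1/8+2N_i/(\ell n_0)$. By (11), the guess in any fixed round is right with probability at most
$$\frac18+\frac{4N}{q\ell n_0}=\frac38.$$

A wrong guess in a complete round loses $\mu/2$. The average regret is therefore at least $L\delta N/64$. Since $\ell\ge c\log K$, the result follows from (8). ∎

### C.5 Making the Noise Law a Function of the Mean

In either construction, perturb the vector $\psi$ of every label other than *start*. Keep the rule that generates the next label, with the original vectors $v$ in Section C.4.

There are finitely many labels and matrices $\Theta$, and every $\Theta$ is nonzero. Hence the choices of features for which some $\Theta\psi$ vanishes, or two distinct pairs (model, label) share the same $\Theta\psi$, form a finite union of proper subspaces. Here we consider only labels other than *start*. Choose an arbitrarily small perturbation outside this union.

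The mean now identifies both the label and the model, except at *start*. There the mean is zero and the law does not depend on the model. Thus Assumption 1 holds. Assumption 2 persists because all features had norm at most $r_\phi/2$.

Assumption 3 also persists. The transition from *start* is unchanged, and every other transition leads to states whose values depend only on their labels. The argument of Section C.3 is valid for any feature. In Section C.4, the upper bound on the left of (12) is unchanged. It is either zero, or it is covered for small perturbations by the spare factor of two.

Finally, as the perturbation vanishes, the one-step laws converge uniformly in total variation. Rewards are bounded and $HK$ is finite, so the regrets converge uniformly over algorithms. Both lower bounds therefore hold, with $c$ halved, for families satisfying Assumptions 1–3. ∎

## D Bounding the Tempered BOO Regret

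*Proof of Theorem 5.2.* Let $(\hat W_k,A_k)$ be the pair before episode $k$. Let $g_k$ be the increase of $\log\det A$ in that episode, before any tempering. A *block* is a run of episodes between temperings.

**Information gain.** A completed block with gain $G\ge4d$ keeps a net gain of $G/2\ge2d$ after tempering. Tempering only decreases $A$, so the determinant–trace inequality gives $\log(\det A_{k+1}/\det A_1)\le d\gamma_k$. Hence
$$\sum_{k\le K}g_k\le2d\gamma_K,\tag{13}$$
and episode $k$ lies in one of the first $1+\lfloor\gamma_k/2\rfloor$ blocks.

**Estimation error.** For each block, consider the least $\xi\ge0$ for which the inequality of Lemma A.2 holds throughout the block. It exceeds $t$ with probability at most $e^{-t}$. Its maximum $\bar\xi$ over the first $1+\lfloor\gamma_k/2\rfloor$ blocks therefore satisfies $\mathbb E\bar\xi\le1+\log(3\gamma_k/2)$.

Put $b=2\sigma\sqrt{4d+4p+2\bar\xi}$. The initial error is at most $\sigma\sqrt{d+p}\le b$. If one of these blocks starts with error at most $b$, the next starts with error at most
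$$e^{-G/(4d)}\Big(b+2\sigma\sqrt{G+4p+2\bar\xi}\Big)\le\frac{2b}e\le b,$$
because the left side decreases in $G$ for $G\ge4d$.

Before any episode, the gain of the current block is less than $4d$. So $Z_k=\|\hat W_k-W^*\|_{A_k}$ is at most $2b$. Using $d+p\ge3$, we get
$$\mathbb EZ_k^2\le16\sigma^2(4d+4p+2\,\mathbb E\bar\xi)\le80\sigma^2\nu_k.\tag{14}$$

**Regret.** We separate an optimism term from a concentration term, as in [1, 3]. Let $U_k=\|W_k-\hat W_k\|_{A_k}$. Comparing the objective at $W_k$ with the objective at $W^*$ gives
$$V^*-V^{\pi_k,W_k}\le\lambda_k(Z_k^2-U_k^2).$$
Using (4) when $g_k\le1$ and Assumption 2 when $g_k>1$, we have
$$\sum_h\|(W_k-W^*)\phi_{kh}\|\le(U_k+Z_k)\sqrt{2Hg_k}+2r_fHg_k.$$
Apply Lemma A.1. Then use $Lx\sqrt{2Hg_k}\le\lambda_kx^2+L^2Hg_k/(2\lambda_k)$ for $x=U_k$ and for $x=Z_k$. The terms in $U_k$ cancel, leaving
$$\mathbb E[V^*-V^{\pi_k}]\le2\lambda_k\,\mathbb EZ_k^2+\Big(\frac{L^2H}{\lambda_k}+2Lr_fH\Big)\mathbb Eg_k.$$
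The weights $\lambda_k$ are nonincreasing. Summing over $k$ with (13), (14) and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$ yields
$$\mathrm{Regret}(K)\le\Big(\frac{80}3+24\Big)L\sigma\sqrt{d\,\nu_K\gamma_KHK}+4Lr_fHd\gamma_K.\qquad∎$$
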